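# The Sampling Margin of Gossip in Hybrid Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Ma and Wang showed that randomized gossip among continuous-time and discrete-time agents on a connected undirected network reaches consensus in mean if $ha_{ij}<1$ on every link. Here $h$ is the sampling period and $a_{ij}$ is the link weight. This paper determines how far the condition can be relaxed, uniformly over networks and link probabilities. We keep it on links between discrete-time agents, where two agents already need it. We study the mixed links, which tolerate $ha_{ij}<1.278\ldots$ in isolation. First, if every connected cluster of discrete-time agents has at most $r$ members, then $ha_{ij}\le 1+1/(3r+9)$ on the mixed links gives mean-square consensus, whatever the size of the network. Then, we construct networks with such clusters, and with nonuniform link probabilities, which satisfy $ha_{ij}\le 1+0.772/r$ and fail to reach consensus in mean. Finally, the optimal margin is shown to lie between $(\ln 2-o(1))/r$ and $0.772/r$, and to have order $1/n$ over networks of at most $n$ agents. In particular, no absolute constant larger than $1$ works on the mixed links.

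## I. Introduction

Consensus is a basic task in the coordination of networked agents. Its classical analysis uses nonnegative matrices and the connectivity of the communication graph [2], [3]. For sampled systems, this analysis needs a sampling period short enough that every update is a convex combination. It is natural to ask whether the restriction belongs to the system or only to the method.

In randomized gossip, one random pair of agents interacts at each step [4]. When the updates are stochastic matrices with positive diagonals, convergence is decided by the expected update, as shown by Tahbaz-Salehi and Jadbabaie [5] and by Fagnani and Zampieri [6]. Negative coefficients change the picture. Shi et al. [7] gave convergence and divergence criteria for gossip with repulsive steps. Wu et al. [8] characterized the critical sampling interval for mean-square consensus of a given random network by a spectral radius and by matrix inequalities. Loizou and Richtárik [9] analyzed over-relaxed gossip as a relaxed projection method, in which all updates decrease one quadratic norm.

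Zheng, Ma and Wang [1] introduced hybrid multi-agent systems, in which continuous-time and discrete-time agents interact. Their third protocol is a gossip rule. By [1, Theorem 3], it reaches consensus in mean on a connected network if $h<1/\max a_{ij}$. Later, He et al. [10] studied pulse-modulated hybrid protocols. Miao, Gong and Su [11] gave consensus criteria and time bounds for a randomized pairwise protocol on matrix-weighted hybrid networks.

To our knowledge, the largest sampling bound valid for the protocol of [1] on all networks has not been determined. The difficulty lies in the *mixed* links, which join agents of different types. Their ends move by the unequal fractions $1-e^{-ha_{ij}}$ and $ha_{ij}$ of their difference. Beyond $ha_{ij}=1$ the update is not a stochastic matrix, and with unequal link weights the updates need not conserve any common weighted average. We assume $ha_{ij}<1$ between discrete-time agents, allow arbitrary positive link probabilities, and make three contributions.

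- We prove that mixed links can exceed the bound $1$ by an amount depending only on the size $r$ of the largest discrete-time cluster.
- We construct networks that fail to reach consensus in mean although every interaction shrinks the difference between its two participants.
- We conclude that the optimal margin is $\Theta(1/r)$. As $r\to\infty$, our lower and upper constants are $0.693\ldots$ and $0.771\ldots$.

Section II collects matrix facts and describes the system. Section III proves the main results. Section IV gives examples, and Section V concludes.

**Notation:** $\mathbf 1$ is the all-ones vector, $\mathbf e_i$ is the $i$th coordinate vector, and $\mathbb E$ denotes expectation. We put $\operatorname{osc}(x)=\max_{i,j}|x_i-x_j|$. Inequalities between vectors or matrices are entrywise. For a quadratic form $F$, the entries of its symmetric matrix are $F_{ij}$, and $F_i=F_{ii}=F(\mathbf e_i)$.

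## II. Preliminaries

### A. Matrix theory

The following facts are standard.

**Lemma 1** ([12, Chapters 1 and 6]).

(i) Suppose a linear map of a finite-dimensional real space preserves a closed convex pointed cone with nonempty interior. Then its spectral radius is an eigenvalue with an eigenvector in the cone.

(ii) A symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse.

The cluster size enters our sufficient condition through the next lemma.

**Lemma 2.** Let $L$ be the Laplacian of a connected undirected weighted graph with at most $r$ vertices. Let $K\ne0$ be a nonnegative diagonal matrix, and put $M_t=L+tK$. For $0<t\le1$, the matrix $M_t$ is positive definite and
$$0\le M_1^{-1}\le M_t^{-1}\le t^{-r}M_1^{-1}.$$

*Proof.* Connectivity gives positive definiteness. The first two inequalities follow from Lemma 1(ii) and the identity $M_t^{-1}-M_1^{-1}=(1-t)M_t^{-1}KM_1^{-1}$.

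The derivative of $(\operatorname{adj}M)_{ij}$ with respect to $M_{ll}$ is zero if $l\in\{i,j\}$. Otherwise it is an entry of the adjugate of the principal submatrix omitting $l$. For $M=M_t$, that entry is nonnegative by Lemma 1(ii). Hence $\operatorname{adj}M_t\le\operatorname{adj}M_1$. Also, $M_t-tM_1$ is positive semidefinite, so $\det M_t\ge t^r\det M_1$. This proves the last inequality. ∎

### B. Hybrid gossip

There are $n\ge2$ agents on a connected undirected graph with link weights $a_{ij}=a_{ji}>0$. Let $t_k=kh$. A *continuous* agent obeys $\dot x_i=u_i$. A *discrete* agent obeys $x_i(t_{k+1})=x_i(t_k)+u_i(t_k)$.

At each $t_k$, one link $\{i,j\}$ is activated with a fixed probability $p_{ij}>0$, independently of the past. In the protocol of [1], a continuous end $i$ applies $a_{ij}(x_j-x_i(t))$. Here $x_j$ is the current state of a continuous partner or the last sample of a discrete partner. A discrete end applies $ha_{ij}(x_j(t_k)-x_i(t_k))$. All other agents stay still.

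Put $s_{ij}=ha_{ij}$. As computed in [1], each end of the active link then satisfies
$$x_i(t_{k+1})=x_i(t_k)+w_{ij}\big(x_j(t_k)-x_i(t_k)\big),\qquad
w_{ij}=\begin{cases}(1-e^{-2s_{ij}})/2,& i,j\text{ continuous},\\ 1-e^{-s_{ij}},& i\text{ continuous},\ j\text{ discrete},\\ s_{ij},& i\text{ discrete}.\end{cases}\tag{1}$$
Let $\Phi_{ij}$ be the matrix of this update. A link is called continuous, discrete or mixed according to its ends. On a mixed link we write $\beta=s_{ij}$ for the step of the discrete end and $\alpha=1-e^{-\beta}$ for that of the continuous end. Thus $\alpha<\beta$.

**Definition 1.** System (1) reaches *consensus in mean* if $\mathbb E\operatorname{osc}(x(t_k))\to0$ for every initial state. It reaches *mean-square consensus* if $\mathbb E[\operatorname{osc}(x(t_k))^2]\to0$ for every initial state.

Between samples, a moving agent stays between the two sampled values on the active link. Hence the first notion is the one used in [1].

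An activation multiplies the difference across a continuous, discrete or mixed link by
$$e^{-2s_{ij}},\qquad 1-2s_{ij},\qquad e^{-s_{ij}}-s_{ij},$$
respectively. Two discrete agents therefore need $s_{ij}<1$. A mixed pair needs only $s_{ij}<s_*$, where $s_*=1+e^{-s_*}=1.278\ldots$.

**Definition 2.** A *cluster* is a connected component of the subgraph induced by the discrete agents. Condition $H(r,s)$ means that:

- every cluster has at most $r$ agents;
- $s_{ij}<1$ on discrete links;
- $s_{ij}\le s$ on mixed links.

Continuous links are unrestricted. Let $\sigma_r$ be the supremum of all $s$ such that every system satisfying $H(r,s)$ reaches consensus in mean. Define $\hat\sigma_n$ in the same way, using systems with at most $n$ agents that satisfy $H(n,s)$.

## III. Main results

We first give a sufficient condition, then a construction, and finally combine them.

### A. Consensus beyond the bound

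**Theorem 1.** Suppose system (1) satisfies $H(r,s)$ with $1<s\le4/3$. It reaches mean-square consensus exponentially fast in each of the following cases.

(a) The inequality
$$\frac{1-e^{-s}}{(1+s-s^2)^r}+\frac{(s-1)e^s}{s}<1\tag{2}$$
holds. In particular, this is so for $s=1+1/(3r+9)$.

(b) $s=1+\nu/r$, where $0<\nu<\ln2$ and $r\ge r_0(\nu)$ for a constant $r_0(\nu)$ depending only on $\nu$.

*Proof.* For a quadratic form $F$, put
$$\mathcal TF(x)=\sum_{\{i,j\}}p_{ij}F(\Phi_{ij}x).$$
We use the standard second-moment criterion; compare [8]. The map $\mathcal T$ preserves the space of forms invariant under $x\mapsto x+c\mathbf 1$, and the positive semidefinite cone in that space. Since $\mathbb EF(x(t_k))=\mathcal T^kF(x(0))$, it suffices to show that its spectral radius on this space is less than $1$.

Suppose otherwise. By Lemma 1(i), the space contains a positive semidefinite form $P\ne0$ with $\mathcal TP(x)\ge P(x)$ for all $x$.

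Let $\pi>0$ be the stationary distribution of the Markov chain with rates $p_{ij}w_{ij}$, so that
$$\sum_jp_{ij}(\pi_iw_{ij}-\pi_jw_{ji})=0\quad\text{for every }i.\tag{3}$$
Put $N(x)=\sum_i\pi_ix_i^2$. Scale $P$ so that the maximum of $P/N$ is $1$, attained at $z$. Then $z$ is nonconstant, $R=N-P$ is positive semidefinite, and $R(z+y)=R(y)$ for all $y$. For $i\ne j$ we have $P_{ij}=-R_{ij}$, so
$$P_{ij}^2\le\min\{P_iP_j,\ R_iR_j\}.\tag{4}$$

*Step 1: $P_d/\pi_d$ is large at some discrete agent.* Expanding squares and using (3) gives
$$\mathcal TN(x)-N(x)=-\sum_{\{i,j\}}p_{ij}D_{ij}(x_i-x_j)^2,$$
where $D_{ij}=\pi_iw_{ij}(1-w_{ij})+\pi_jw_{ji}(1-w_{ji})$. Moreover, $\Phi_{ij}z=z-(z_i-z_j)v_{ij}$ with $v_{ij}=w_{ij}\mathbf e_i-w_{ji}\mathbf e_j$. Therefore
$$0\le\mathcal TP(z)-P(z)=-\sum_{\{i,j\}}p_{ij}\big[D_{ij}+R(v_{ij})\big](z_i-z_j)^2.\tag{5}$$
By connectivity, some bracket is nonpositive. Now $D_{ij}>0$ except possibly on mixed links with $\beta>1$. Hence there is such a link, with continuous end $c$ and discrete end $d$, for which
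$$\begin{aligned}\beta(\beta-1)\pi_d&\ge R(\beta\mathbf e_d-\alpha\mathbf e_c)+\alpha(1-\alpha)\pi_c\\
&\ge\beta^2R_d-2\alpha\beta\sqrt{R_cR_d}+\alpha R_c\\
&\ge(1-\alpha)\beta^2R_d.\end{aligned}$$
The second line uses $\pi_c\ge R_c$. Since $1-\alpha=e^{-\beta}$ and $1<\beta\le s$, we obtain
$$\frac{P_d}{\pi_d}\ge1-\frac{(s-1)e^s}{s}.\tag{6}$$

*Step 2: a maximum principle on the cluster of $d$.* Let $0<\gamma<1$ and $s-1<\delta<1$. Assume for now that every mixed link $\{c,i\}$ whose discrete end has $P_i\ge\gamma\pi_i$ satisfies
$$\alpha P_c+\chi\frac{P_{ci}^2}{P_i}\le\gamma\pi_c,\qquad\text{where }\chi=\frac{\alpha(1-\beta)^2}{\beta(1+\delta-\beta)}.\tag{7}$$
We show that this implies
$$P_d/\pi_d\le\gamma(1-\delta)^{-r}.\tag{8}$$

On such a link, $\Phi_{ci}\mathbf e_i=(1-\beta)\mathbf e_i+\alpha\mathbf e_c$. Completing a square and using (7) gives
$$\begin{aligned}P(\Phi_{ci}\mathbf e_i)-P_i+(1-\delta)\beta P_i
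&=-\beta(1+\delta-\beta)P_i+2\alpha(1-\beta)P_{ci}+\alpha^2P_c\\
&\le\gamma\alpha\pi_c.\end{aligned}$$
On a discrete link, convexity gives $P(\Phi_{ij}\mathbf e_i)-P_i\le w_{ij}(P_j-P_i)$.

Let $L$ be the Laplacian of the cluster of $d$, with the symmetric weights $p_{ij}w_{ij}$. Define a diagonal matrix $K$ and a vector $b$ on this cluster by
$$K_{ii}=\sum_cp_{ic}w_{ic},\qquad b_i=\sum_cp_{ic}w_{ci}\pi_c,$$
where $c$ runs over the continuous neighbours of $i$. With $\pi$ restricted to the cluster, (3) reads $(L+K)\pi=b$. Put $M=L+(1-\delta)K$ and $u=M^{-1}b$. By Lemma 2,
$$\pi\le u\le(1-\delta)^{-r}\pi.$$

Let $f_i=P_i-\gamma u_i$. If $f_i>0$, then $P_i>\gamma\pi_i$, and the two link estimates give
$$0\le\mathcal TP(\mathbf e_i)-P_i\le-(Mf)_i.$$
Let $f_+$ be the positive part of $f$. The off-diagonal entries of $M$ are nonpositive, so $f_+^TMf_+\le f_+^TMf\le0$. Thus $f_+=0$, which proves (8).

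*Step 3: case (a).* Take $\gamma=1-e^{-s}$ and $\delta=s(s-1)$. Then $\alpha\le\gamma$. Also $(1-\beta)^2\le1+\delta-\beta$, so $\chi\le1$. Since $\gamma>0.63$, we have $(1-\gamma)/\gamma\le\gamma$. If $P_i\ge\gamma\pi_i$, then (4) gives
$$P_{ci}^2/P_i\le R_cR_i/P_i\le\gamma R_c.$$
This proves (7). Now (6) and (8) contradict (2).

To check the stated value, let $\varepsilon=s-1=1/(3r+9)\le1/12$. Then
$$(1-\delta)^{-r}\le e^{r\varepsilon/(1-2\varepsilon)}\le e^{(1-7\varepsilon)/3},\qquad \gamma\le(1-e^{-1})e^{\varepsilon/(e-1)}.$$
The left side of (2) is therefore at most $0.883e^{-1.75\varepsilon}+2.73\varepsilon$. This convex function is less than $1$ at both $\varepsilon=0$ and $\varepsilon=1/12$.

*Step 4: case (b).* We first show that $P_c\le0.79\pi_c$ at every continuous agent once $s\le1.002$. Put $t=P_c/\pi_c$. For a link $\{c,j\}$, write $w=w_{cj}$ and $w'=w_{jc}$. By (1),
$$w'\le s,\qquad w'(1-w)\le w,\qquad 1-w\ge e^{-s}.$$
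Using (4) and $w'^2P_j\le sw'\pi_j-w'R_j$, we get
$$\begin{aligned}P(\Phi_{cj}\mathbf e_c)-P_c
&\le-w(2-w)P_c+2w'(1-w)\sqrt{R_cR_j}-w'R_j+sw'\pi_j\\
&\le-w(2-w)P_c+w(1-w)R_c+sw'\pi_j\\
&=sw'\pi_j-w\pi_c\big[t+(1-w)(2t-1)\big].\end{aligned}$$
If $t>0.79$, the last bracket exceeds $0.79+0.58e^{-s}$, which exceeds $s$. Summing with the weights $p_{cj}$ and using (3) would give $\mathcal TP(\mathbf e_c)<P_c$. Hence $t\le0.79$.

Now fix $\nu<\nu'<\ln2$, and take $\gamma=1/2$ and $\delta=\nu'/r$. If $P_i\ge\pi_i/2$, then (4) bounds the left side of (7) by $\pi_c\,\phi(t)$, where
$$\phi(t)=\alpha t+\chi\min\{t,1-t\}.$$
The maximum of $\phi$ on $[0,0.79]$ is attained at $1/2$ or at $0.79$.

For $\beta\le1$ we have $\chi\le\alpha(1-\beta)/\beta$. Convexity of $(1-e^{-\beta})/\beta$ also gives $\alpha/\beta\le1-\beta/e$. Hence
$$\phi(1/2)\le\frac{\alpha}{2\beta}\le\frac12,\qquad
\phi(0.79)\le\Big(1-\frac\beta e\Big)(0.21+0.58\beta)\le0.79(1-e^{-1})<\frac12 .$$
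For $1<\beta\le s$ we have $\chi\le\nu^2/((\nu'-\nu)r)$. Thus $\phi(t)\le0.79(1-e^{-s})+\chi<1/2$ for large $r$.

So (7) holds. As $r\to\infty$, the right side of (8) tends to $e^{\nu'}/2<1$, while that of (6) tends to $1$. This is a contradiction for $r\ge r_0(\nu)$. ∎

**Remark 1.** The conditions do not involve the number of agents, their degrees or the link probabilities. If no two discrete agents are adjacent, (2) allows $ha_{ij}\le1.09$ on the mixed links of any connected network.

### B. Networks without consensus

**Theorem 2.** Let $r\ge1$ and $1<s\le4/3$ satisfy
$$s\tanh(s/2)>(2-s)^r.\tag{9}$$
Then there are a connected system satisfying $H(r,s)$ and an initial state such that
$$\limsup_{k\to\infty}\big(\mathbb E\operatorname{osc}(x(t_k))\big)^{1/k}>1.$$
For $s=1+1/r$ with $r\ge3$, the system can be chosen with $O(r)$ agents.

The mechanism is as follows. When a discrete agent meets a continuous agent at level zero, its value is multiplied by $1-s$. This removes a fraction $s$ of its mean, but only a fraction $s(2-s)$ of its second moment. A long chain of such agents turns a signal into almost unbiased noise. Feeding this noise back increases the expected disagreement.

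In this subsection, $\alpha=1-e^{-s}$ and $\beta=s$. Thus
$$|1-\alpha|\le\tfrac12,\qquad|1-\beta|\le\tfrac12,\qquad\alpha\beta<0.99,\qquad\frac{\alpha}{2-\alpha}=\tanh\frac s2 .$$
All constants $C,C_1,C_2$, and those in $O(\cdot)$, are absolute.

A *channel* with $B$ blocks is a path $0,1,\dots,\ell$, where $\ell=B(r+1)$. Agent $j$ is continuous if $r+1$ divides $j$, and discrete otherwise. Put $f_j=\alpha$ or $f_j=\beta$ accordingly. In the *isolated channel*, the source value $y_0$ is held fixed. Independent events act on $y=(y_1,\dots,y_\ell)$, with probabilities proportional to the following rates.

- For each $j\ge1$, a *side event* of rate $1$ replaces $y_j$ by $(1-f_j)y_j$.
- Each path link has rate $\theta$. A mixed link acts as in (1) with $s_{ij}=s$. A discrete link swaps its two values, so that $w_{ij}=1$.
- A *stop event* has rate $\zeta$, where $0<\zeta\le\theta$.

Let $y'$ denote the state after a side or path event. For $k\in\{1,4\}$ and $\theta$ below an absolute constant,
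$$\sum_{\text{events}}\text{rate}\cdot\big(\|y'\|_k^k-\|y\|_k^k\big)\le-\tfrac14\|y\|_k^k+C|y_0|^k.\tag{10}$$
Indeed, side events contribute at most $-\frac12\|y\|_k^k$, and path events at most $C\theta(\|y\|_k^k+|y_0|^k)$. We always take $\theta$ this small.

Start from $y=0$ with $y_0=1$, and let $\xi$ be the value of $y_\ell$ at the first stop event.

**Lemma 3.** Under (9), there are $\theta$ and $B$ such that, for all $0<\zeta\le\theta$,
$$0\le\mathbb E\xi\le10^{-6}\,\mathbb E\xi^2,\qquad\mathbb E\xi^4\le\mathbb E\xi^2,\qquad\mathbb E\xi^2\ge(\theta/4)^\ell.$$
For $s=1+1/r$ with $r\ge3$, both $\theta$ and $B$ can be chosen independently of $r$.

*Proof.* Fix $k\in\{1,2,4\}$, and let $m_j=\mathbb Ey_j^k$ at the stop. These moments are finite by (10). The number of events before the stop is geometric. Conditioning on the last of them gives
$$\big(\zeta+1-(1-f_j)^k\big)m_j=\theta\sum_{i}\mathbb E\Big[\big((1-w_{ji})y_j+w_{ji}y_i\big)^k-y_j^k\Big],\tag{11}$$
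where $i$ runs over the neighbours of $j$ on the path, and $m_0=1$.

For $k=1$, (11) rules out a negative minimum of the $m_j$. So $m_j\ge0$ in all three cases. With $m_{\ell+1}=0$, (11) gives
$$m_j\le C\theta(m_{j-1}+m_j+m_{j+1}).$$
For small $\theta$, backward induction yields $m_j\le2C\theta m_{j-1}\le m_{j-1}$. The summands in (11) are consequently as follows.

- A discrete link contributes exactly $m_i-m_j$.
- A mixed link to $j+1$ contributes $O(m_j)$.
- A mixed link to $j-1$ contributes $f_j^km_{j-1}(1+O(\theta^{1/4}))$. This follows from linearity if $k=1$, and from Minkowski's inequality otherwise.

Let $j<\ell$ be continuous. Let $L$ be the Laplacian of the unweighted path on $r$ vertices, with eigenvalues $\lambda_1,\dots,\lambda_r\in[0,4]$. Put
$$M=\big(\zeta+1-(1-\beta)^k\big)I+\theta L.$$
The vector $\mathbf m=(m_{j+1},\dots,m_{j+r})^T$ satisfies
$$\big(M+O(\theta)\mathbf e_r\mathbf e_r^T\big)\mathbf m=\theta\beta^km_j\big(1+O(\theta^{1/4})\big)\mathbf e_1.$$
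The matrix on the left has determinant $(1+O(\theta))\det M$, because $\|M^{-1}\|_2\le2$. It is tridiagonal, so the $(r,1)$ entry of its inverse is $\theta^{r-1}$ divided by this determinant. Applying (11) at the next continuous agent, we obtain
$$m_{j+r+1}=\big(1+O(\theta^{1/4})\big)G_k\,m_j,\tag{12}$$
where
$$G_k=\frac{\theta^{r+1}(\alpha\beta)^k}{\big(1-(1-\alpha)^k\big)\prod_{i=1}^r\big(1-(1-\beta)^k+\zeta+\theta\lambda_i\big)}.$$

We have $G_4/G_2\le(\alpha\beta)^2<0.99$. For $\theta\le1/5$, we also have $G_2\ge0.39\cdot2^{-r}\theta^{r+1}$. For small $\theta$, iterating (12) proves the last two assertions on the moments. Finally,
$$\frac{G_2}{G_1}\ge s\tanh(s/2)\left(\frac{s+5\theta}{s(2-s)+5\theta}\right)^r.\tag{13}$$
By (9), the right side tends to a limit greater than $1$ as $\theta\to0$. For a sufficiently small fixed $\theta$, the ratio $\mathbb E\xi^2/\mathbb E\xi$ therefore grows geometrically with $B$, uniformly in $\zeta$. Choose $B$ so that it exceeds $10^6$.

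If $s=1+1/r$, the right side of (13) is at least $\tanh(1/2)\,e^{1/(1+5\theta)}$. Since $e\tanh(1/2)>1.25$, the choices can then be made independently of $r$. ∎

*Proof of Theorem 2.* Fix $\theta$ and $B$ from Lemma 3. We specify the numbers $s_{ij}$; for any $h$, the link weights are then $s_{ij}/h$.

*Step 1: the network.* A *reservoir* is a path $c_0,d_1,c_1,\dots,d_J,c_J$ in which the $c_j$ are continuous and the $d_j$ are discrete. Its links $\{c_{j-1},d_j\}$ have parameter $1/2$, and its links $\{d_j,c_j\}$ have parameter $1/4$.

Let $\mu$ be the probability vector on this path with $\mu_iw_{ij}=\mu_jw_{ji}$. Then
$$\frac{\mu(c_j)}{\mu(c_{j-1})}=\frac{1+e^{-1/4}}2<0.9,\qquad\mu(d_j)\le\mu(c_j).$$
This is the familiar geometric distribution of a biased birth–death chain. In particular, $\mu(c_0)\ge1/20$, while the two *ports* $c_J$ and $d_J$ each have mass at most $0.9^J$. Activations inside a reservoir conserve its $\mu$-average.

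Take three reservoirs and three channels, indexed by $q\in\mathbb Z_3$, and connect them as follows.

- The source of channel $q$ is the port $c_J$ of reservoir $q+1$.
- Every other agent of channel $q$ has a *side link* to the port of opposite type in reservoir $q$.
- Agent $\ell$ of channel $q$ has an *output link* to $c_0$ of reservoir $q$. Its parameter is $\frac12\ln2$, so its step is $1/4$.

Side links and mixed path links have parameter $s$. Discrete path links have parameter $1-\iota$, with $\iota>0$ small. The network is connected and satisfies $H(r,s)$.

The link probabilities are proportional to $\Lambda$ for reservoir links, $1$ for side links, $\theta$ for path links and $\zeta/3$ for output links. Side and path links have total rate $\Gamma=3\ell(1+\theta)$. The parameter $\zeta$ is fixed in Step 4, and $J,\iota,\Lambda$ are determined by it in Step 2.

For a state $x$, let $X_q$ be the $\mu$-average of reservoir $q$. Let $U^q$ be the vector of values of agents $1,\dots,\ell$ of channel $q$, each minus $X_q$. Let $|X|$ be the Euclidean distance from $X=(X_0,X_1,X_2)$ to $\mathbb R\mathbf 1$. Define
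$$\|x\|=|X|+\sum_q\|U^q\|_1+\sum_q\ \sum_{i\in\text{reservoir }q}\mu_i|x_i-X_q|.$$
This is a norm on states modulo $\mathbb R\mathbf 1$, and all operators below act on that quotient. For a random operator $S$, put $\langle S\rangle=\sup_{\|x\|\le1}\mathbb E\|Sx\|$. This quantity is subadditive, and it is submultiplicative for independent factors.

*Step 2: comparison with isolated channels.* Let $\Pi$ replace all values in each reservoir by their $\mu$-average. To each link outside the reservoirs, with matrix $\Phi$, we assign an ideal operator $\Psi$.

- For an output link, $\Psi=\Phi\Pi$. Its norm is at most $C\ell$.
- For a side or path link, $\Psi$ applies $\Pi$ and then performs the update with all reservoir values held fixed. On a discrete link it uses an exact swap.

Under operators of the second kind, $X$ is constant, and $U^q$ evolves as an isolated channel with source value $X_{q+1}-X_q$. By (10), for $t$ independent side or path activations,
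$$\mathbb E\|\Psi_t\cdots\Psi_1x\|\le C|X|+\Big(1-\frac1{4\Gamma}\Big)^t\|x\|\le C_1\|x\|.\tag{14}$$

A unit vector at a port has norm at most $(\ell+3)0.9^J$. Hence $\|\Phi\Pi-\Psi\|\le C(\ell\,0.9^J+\iota)$.

Let $W$ be the product of the reservoir activations between two successive activations of other links. These factors are stochastic matrices that conserve $X$, and each reservoir alone reaches consensus by Theorem 1. Therefore $\mathbb E\|W-\Pi\|\to0$ as $\Lambda\to\infty$.

Put $\eta=\zeta^2/\Gamma$. We can choose $J=O(\ln(\ell/\eta))$, then $\iota$, and then $\Lambda$, so that
$$\mathbb E\|\Phi W-\Psi\|\le\eta\tag{15}$$
for every link outside the reservoirs.

Divide time into *rounds*, each ending with an output activation. The rounds are independent and identically distributed. Let $A$ be the product of the updates in one round. Let $A^0$ be obtained from $A$ by replacing each factor $\Phi W$ by $\Psi$. The number $T$ of side and path activations in a round is geometric, and
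$$\mathbb E(1+u)^T=\frac{\zeta}{\zeta-\Gamma u}\qquad(-1<u<\zeta/\Gamma).\tag{16}$$

Condition on $T=t$, and expand the first $t$ factors using $\Phi W=\Psi+(\Phi W-\Psi)$. By (14) and (15), a term with $j$ error factors has $\langle\cdot\rangle$ at most $C_1^{j+1}\eta^j$. The total error is thus at most $C_1((1+C_1\eta)^t-1)$. If $C_1\zeta\le1/2$, its expectation is at most $2C_1^2\zeta$ by (16). Including the output factor gives
$$\langle A-A^0\rangle\le C\ell\zeta.$$

Let $\hat x$ be the state equal to $X_q$ on reservoir $q$ and on agents $1,\dots,\ell$ of channel $q$. Then $\|\hat x\|=|X|$ and $\|x-\hat x\|\le\|x\|$. The reservoir averages of $x-\hat x$ vanish, so (14) and (16) give
$$\mathbb E\|A^0(x-\hat x)\|\le C\ell\zeta\|x\|.$$

Finally, let $Z$ be the total number of activations in the round, and put $\tilde A=\rho^{-Z}A$. Since $\mathbb E\|A\|<\infty$, dominated convergence gives a $\rho>1$ with $\mathbb E\|\tilde A-A\|\le\zeta$. Combining these estimates, there is an absolute constant $C_2\ge C_1\ge1$ such that, for all $x$,
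$$\mathbb E\|\tilde Ax-A^0\hat x\|\le C_2\ell\zeta\|x\|,\qquad\mathbb E\|A^0\hat x\|\le C_2\ell|X|.\tag{17}$$

*Step 3: an ideal round increases disagreement.* The reservoir averages of $A^0\hat x$ are $X+\Delta$, where
$$\Delta=\omega\,\xi\,\delta_q\mathbf e_q,\qquad\delta_q=X_{q+1}-X_q,\qquad\omega=\mu(c_0)/4\in[1/80,1/4].$$
Here $q$ is uniform on $\mathbb Z_3$, and $\xi$ is independent of $q$ and has the law in Lemma 3.

Project onto the plane orthogonal to $\mathbf 1$, and normalize $|X|=1$. Write $\Delta=\lambda X+\Delta^\perp$, with $\Delta^\perp$ orthogonal to $X$. Since $|X+\Delta|^2-(1+\lambda)^2=|\Delta^\perp|^2$,
$$|X+\Delta|\ge1+\lambda+\frac{|\Delta^\perp|^2}{2(1+|\Delta|)}.$$
Direct computation gives
$$|\Delta|\le|\xi|,\qquad|\mathbb E\lambda|\le\mathbb E\xi,\qquad|\Delta^\perp|^2=\omega^2\xi^2\delta_q^2\delta_{q+1}^2/3.$$
From $\sum\delta_q=0$ and $\sum\delta_q^2=3$ we get $\sum\delta_q^2\delta_{q+1}^2=9/4$. Hence
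$$\mathbb E|X+\Delta|\ge1-\mathbb E\xi+\frac{\omega^2}8\,\mathbb E\frac{\xi^2}{1+|\xi|}.$$
By Lemma 3 and the Cauchy–Schwarz inequality, $\mathbb E|\xi|^3\le\mathbb E\xi^2$, and
$$\mathbb E\frac{\xi^2}{1+|\xi|}\ge\frac{(\mathbb E\xi^2)^2}{\mathbb E\xi^2+\mathbb E|\xi|^3}\ge\frac12\,\mathbb E\xi^2.$$
Also $\omega^2/16>9\cdot10^{-6}$. With $g=10^{-6}(\theta/4)^\ell$, Lemma 3 and homogeneity now give
$$\mathbb E|X+\Delta|\ge(1+2g)|X|\quad\text{for all }X.\tag{18}$$

*Step 4: growth in the actual network.* Choose
$$\tau=\frac g{C_2\ell},\qquad\zeta=\frac{\tau}{2C_2\ell}.$$
Then $\tau<1$, $\zeta\le\theta$ and $C_1\zeta\le1/2$. The function $V(x)=|X|-\tau\|x\|$ is $2$-Lipschitz. By (17) and (18), for every $x$,
$$\mathbb EV(\tilde Ax)\ge\mathbb EV(A^0\hat x)-\tau\|x\|\ge(1+g)|X|-\tau\|x\|\ge(1+g)V(x).$$

Take $x(0)=\hat x$ with $|X|>0$, so that $V(x(0))>0$. Let $Z_j$ be the number of activations in the first $j$ rounds. Iterating the last inequality, and using $V(x)\le\|x\|$, gives
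$$\sum_{k\ge0}\rho^{-k}\,\mathbb E\|x(t_k)\|\ge\mathbb E\big[\rho^{-Z_j}\|x(t_{Z_j})\|\big]\ge(1+g)^jV(x(0))$$
for every $j$. The series diverges. Since $\|\cdot\|$ and $\operatorname{osc}$ are equivalent norms on the quotient, the upper limit in the theorem is at least $\rho>1$.

The network has $3(2J+1+\ell)$ agents, and $J=O(\ell\ln(4/\theta))$. For $s=1+1/r$, both $\theta$ and $B$ are absolute constants, so this number is $O(r)$. ∎

**Remark 2.** For large $\Lambda$, the expected update of this network is a stochastic matrix with positive diagonal and a connected graph. Hence $\mathbb Ex(t_k)$ converges to a consensus vector [3], although $\mathbb E\operatorname{osc}(x(t_k))$ is unbounded. The expected update, on which the analysis in [1] is based, does not decide consensus in mean once $ha_{ij}>1$.

### C. The optimal margin

**Theorem 3.** For every $r\ge1$,
$$\frac1{3r+9}\le\sigma_r-1\le\frac{\ln\coth(1/2)}r<\frac{0.772}r.$$
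Moreover,
$$\liminf_{r\to\infty}r(\sigma_r-1)\ge\ln2,\qquad\text{and}\qquad\hat\sigma_n-1=\Theta(1/n)\ \text{ as }n\to\infty.$$
The same statements hold if Definition 2 uses mean-square consensus.

*Proof.* **(Lower bounds)** These follow from Theorem 1 and $\hat\sigma_n\ge\sigma_n$, since mean-square consensus implies consensus in mean.

**(Upper bounds)** The function $s\tanh(s/2)-(2-s)^r$ is increasing on $[1,4/3]$. It is negative at $1$ and positive at $4/3$. Let $\bar s$ be its root. Theorem 2 gives $\sigma_r\le\bar s$, and
$$\tanh(1/2)\le(2-\bar s)^r\le e^{-r(\bar s-1)}.$$
This proves the bound on $\sigma_r$. For $s=1+1/r$, the network of Theorem 2 has at most $Cr$ agents. Hence $\hat\sigma_n\le1+1/\lfloor n/C\rfloor$ for large $n$. These networks also fail to reach mean-square consensus. ∎

## IV. Examples

The following examples are direct evaluations of the results above.

**Example 1.** Substituting in (2) and (9) gives these values.

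| Cluster bound $r$ | $H(r,s)$ guarantees consensus for $s=$ | A counterexample exists for $s=$ |
|---|---|---|
| 1 | 1.09 | 1.28 |
| 2 | 1.07 | 1.20 |
| 10 | 1.03 | 1.065 |
| 100 | 1.004 | 1.008 |

In the last three rows, the counterexample has $s<s_*$. Every activation then strictly shrinks the difference across its link. Thus clusters of two discrete agents already allow pairwise contraction without consensus in mean.

**Example 2.** Suppose some $\pi>0$ satisfies $\pi_iw_{ij}=\pi_jw_{ji}$ on every link. This holds on trees. It also holds when all mixed links have the same weight, as in the simulations of [1]. Then
$$D_{ij}=\pi_iw_{ij}(2-w_{ij}-w_{ji}).$$
By (5), mean-square consensus holds whenever $s_{ij}<1$ on discrete links and $s_{ij}<s_*$ on mixed links. This is the known situation of relaxed projections; compare [9]. The fall of the margin from $0.278\ldots$ to order $1/r$ therefore requires both cycles and unequal weights.

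## V. Conclusions

We have determined the order of the best possible relaxation of the sampling condition for the hybrid gossip protocol of [1], over all connected networks and all positive link probabilities. Continuous links need no restriction, and the bound $ha_{ij}<1$ cannot be raised on discrete links. With that bound in force, mixed links admit a margin of order $1/r$, where $r$ bounds the cluster size, and of order $1/n$ in terms of the number of agents.

We have not determined the exact leading constant, which lies between $\ln2$ and $\ln\coth(1/2)$. The counterexamples use very uneven link probabilities and concern consensus in mean. The margins for uniform link selection and for almost sure consensus remain open.
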